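\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathop{\textrm{E}}\nolimits}
\newcommand{\one}{\mathbf 1}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{RISE: An Exact Sequential Test for Returning Users\\ at the Price of One Nat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an online A/B experiment, a user is randomised once and may then generate events indefinitely. This breaks the martingale and Brownian structure on which continuous monitoring usually rests. We introduce RISE, a sequential test of the strong null that the treatment does not affect the event stream. It controls the Type-I error in finite samples for every design, every metric, and every form of dependence between events, with no horizon and no variance estimate. We compare it with Wald's test run by an oracle that knows the distribution of the stream, and measure delay by the log-likelihood ratio reached before the alarm. The oracle's delay is at most $\log(1/\alpha)$. We prove that the expected delay of RISE is at most $\log(1/\alpha)+1$ and that, for every $\alpha\le0.31$, this is exactly the minimax value over all valid tests. When each user carries little information, the extra nat disappears, however often users return.
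\end{abstract}

\section{Introduction}

Online experiments are monitored as they run so that harmful treatments can be withdrawn early. The data arrive as events, such as orders, refunds, and sessions, but the treatment is assigned to users. A user's first event reveals their group, and their later events bring new information without new randomisation. Most of sequential analysis assumes that these two arrive together.

Kurennoy, Dodin, Gurbanov, and Peteleiro Ramallo~\cite{yeast} state the resulting problem in a clean form. Their \emph{strong null} says that the assignments are independent of the whole event stream, and it leaves the distribution of the stream unspecified. Their test, YEAST, controls false detections asymptotically. It needs a horizon, a variance estimate, and a sign-balance condition that can fail when every user has just two events.

We ask how quickly the strong null can be rejected when none of these conditions is imposed. If the distribution of the stream were known, the null would be simple and Wald's sequential probability ratio test (SPRT) would give the answer: stop when the log-likelihood ratio reaches $\log(1/\alpha)$. With returning users, that rule can have false detection probability one under another distribution of the stream. A union bound over the looks restores validity, but raises the threshold by a term of order $\log n$ after $n$ events.

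We show that the true price is a universal constant, and that the constant is one nat, that is, one unit of natural log-likelihood. It is attained by RISE (Randomisation-Inference SEquential test). The test keeps a growing list of assignments that explain the stream suspiciously well, and it signals when the actual assignment joins the list. Our main observation is that, for a suitable rule of admission, the successive admission thresholds form a sub-probability law for the stream. RISE is therefore Wald's test against one particular null distribution, constructed along the way so that the test is valid under all of them.

Our \textbf{main contributions} are the following.
\begin{itemize}
\item An explicit test with finite-sample Type-I error control under the strong null alone. Its delay exceeds $\log(1/\alpha)$ by at most a standard exponential variable, in distribution, for any working model and any dependence in the data (Theorems~\ref{thm:level} and~\ref{thm:nat}).
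\item A matching lower bound for all tests. The minimax expected delay is $\log(1/\alpha)+1$, against $\log(1/\alpha)$ when the distribution of the stream is known (Theorem~\ref{thm:minimax}).
\item A proof that the same test pays a vanishing price when the information is spread over many users (Theorem~\ref{thm:small}), and an exact implementation with finitely many re-randomisations (Proposition~\ref{prop:mc}).
\end{itemize}

\noindent
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:rise} defines the test and states the results, and Section~\ref{sec:example} applies them to a real-valued metric. Sections~\ref{sec:limitations} and~\ref{sec:conclusion} give limitations and conclusions. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

At a fixed horizon, the most powerful test of the strong null ranks the possible assignments by their likelihood, as in the classical theory of permutation tests~\cite{LS49}. We seek a sequential counterpart. We know of no earlier result that bounds the cost of monitoring by a constant when the outcomes of already randomised subjects can evolve arbitrarily.

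\subsection{Martingale Methods and E-Processes}

The SPRT~\cite{Wald45}, its mixture version~\cite{Robbins70,Johari22}, and their nonparametric extensions~\cite{Howard21} rely on Ville's inequality~\cite{Ville39}. Randomisation-based versions bet on each assignment just before it is revealed~\cite{Duan22,GHL24,eRT}, so outcomes that arrive afterwards cannot enter that bet. Lindon and Kallus~\cite{LK26} show that even with one delayed event per subject, the error in the estimated treatment effect is generally not a martingale in any filtration. They obtain asymptotic confidence sequences by treating the arms separately. Recent optimality results for general composite nulls~\cite{DS26,Ramdas26} concern leading-order rates. Here we determine the additive constant, at a fixed level and for dependent data.

A single step of RISE caps a likelihood ratio and rescales it to use up the available level. This operation is taken from Koning~\cite{Koning24} and from Fischer and Ramdas~\cite{FR24}, who use it to avoid overshoot in test martingales. The same normalisation occurs in particle resampling~\cite{FC03}. Fischer and Ramdas start from a valid martingale and average over the next observation. We start from a process that is not valid and average repeatedly over the same assignment.

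\subsection{Group Sequential and Randomisation Methods}

Standard group sequential boundaries assume asymptotically Gaussian statistics with independent increments. See~\cite{KT20} for a review and~\cite{TD25} for a way of restoring this structure. Mehta et al.~\cite{Mehta94} and Plamadeala and Rosenberger~\cite{PR12} instead apply alpha spending~\cite{LD83} to the randomisation distribution. Our proof of validity uses the same accounting and is not new. The difference lies in how the level is spent. RISE has no prescribed spending schedule, and its rule comes with a bound on the delay and a matching lower bound.

\subsection{YEAST}

We take the null hypothesis and the distinction between subjects and events from~\cite{yeast}. That paper reduces boundary crossing to a terminal tail probability through a L\'evy-type inequality. We use neither that reduction nor a central limit theorem. Section~\ref{sec:example} shows how the cumulative difference tracked by YEAST can be monitored with RISE.

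\section{RISE: Randomisation-Inference SEquential Test}\label{sec:rise}

\subsection{Problem Setup and Notation}

Let $A$ denote the whole randomisation. In the basic case $A=(A_u)_{u\ge1}$, where $A_u=\pm1$ is the group of subject $u$. Let $Z=(Z_1,Z_2,\ldots)$ be the stream of records \emph{with the group labels removed}, and write $Z^n=(Z_1,\ldots,Z_n)$. A record can be a pair consisting of an event value and a subject identity. It can also contain timestamps, covariates, or a batch of events. Set
\[
\mathcal H_n=\sigma(Z^n),\qquad \mathcal F_n=\sigma(A,Z^n).
\]
A \emph{test} is an $(\mathcal F_n)$-stopping time with values in $\{1,2,\ldots,\infty\}$, at which the null is rejected. Competing tests may also use independent auxiliary randomness. All spaces are standard Borel, and all functions are jointly measurable.

\subsection{Assumptions and the Null Hypothesis}

\noindent\textbf{Assumption 1 (Known Design)} \textit{The distribution $\mu$ of $A$ is known.}

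\smallskip
We assume this throughout. It covers unequal, clustered, and stratified allocation. It also covers adaptive allocation, by taking $A$ to be the random seed of the allocation algorithm. The strong null is
\[
\textup{H}_0:\quad A\ \text{is independent of}\ Z.
\]
A test has \emph{level $\alpha$}, where $0<\alpha<1$, if it is finite with probability at most $\alpha$ under $\textup{H}_0$, whatever the distribution of $Z$.

Like the SPRT, our test is directed by a \emph{working model} of the alternative. This is a sequence of conditional densities $q_n(z^n\mid a)$ with respect to products of a $\sigma$-finite measure $dz$, such that
\begin{equation}\label{eq:model}
q_0=1,\qquad \int q_n(z^n\mid a)\,dz_n=q_{n-1}(z^{n-1}\mid a).
\end{equation}
It may be a mixture over effect sizes, and it may be wrong. We call it \emph{correct} if it gives the true conditional law of $Z$ given $A$. We abbreviate $q_n(Z^n\mid a)$ to $q_n(a)$.

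For statements about power, suppose that $Z^n$ has a density $p_n$ under the true law, with $p_0=1$. Let $P$ be the null law under which $A\sim\mu$ is independent of a stream with these densities. An oracle that knows $p_n$ could monitor
\[
L_n=\frac{q_n(Z^n\mid A)}{p_n(Z^n)}
\]
and stop when $L_n\ge1/\alpha$. This is the one-sided SPRT, or the mixture SPRT if $q$ is a mixture. Its false detection probability is at most $\alpha$ under the single null $P$.

We define the \emph{delay} of a test $\sigma$ as the largest amount of evidence that it lets pass without an alarm:
\begin{equation}\label{eq:delay}
D(\sigma)=\sup_{0\le n<\sigma}\log L_n\ \ge0.
\end{equation}
The oracle has $D\le\log(1/\alpha)$. The inequality $D(\sigma)\le\log(1/\alpha)+x$ says that $\sigma$ stops no later than the first time $L_n$ exceeds $e^x/\alpha$. The value of $L_n$ at the alarm is left out of~\eqref{eq:delay}, so overshoot plays no role.

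\subsection{Proposed Sequential Testing Method}

RISE maintains a list $R_n$ of assignments, computed from $Z^n$ alone. Start with $R_0=\emptyset$ and $\lambda_0=1/\alpha$. For $n\ge1$, set
\begin{align}
\lambda_n&=\inf\Big\{\lambda>0:\ \mu(R_{n-1})+\int_{R_{n-1}^c}\min\{1,\,q_n(a)/\lambda\}\,\mu(da)\le\alpha\Big\},\label{eq:lambda}\\
R_n&=R_{n-1}\cup\{a:\ q_n(a)\ge\lambda_n,\ q_n(a)>0\},\label{eq:list}
\end{align}
with $\inf\emptyset=\infty$. The test signals at
\[
\tau=\inf\{n\ge1:\ A\in R_n\}.
\]

\subsubsection{Informal Derivation of the Proposed Method}

Every deterministic stream belongs to the null. A valid test can therefore reject a set of assignments of $\mu$-measure at most $\alpha$ along any stream. A rejection cannot be withdrawn, so an assignment that once looked suspicious occupies part of this budget for ever, even if later events make it implausible.

The threshold $\lambda_n$ is the price of a place on the list. Write
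\begin{equation}\label{eq:mr}
r_n=\alpha-\mu(R_n),\qquad m_n=\int_{R_n^c}q_n(a)\,\mu(da)
\end{equation}
for the unspent level and the unlisted likelihood. Apart from degenerate cases, \eqref{eq:lambda} says that $\lambda_n=m_n/r_n$. Two things change this ratio. A new record divides the unlisted likelihood among its possible values, which preserves the total. Listing an assignment whose likelihood is at least $m_n/r_n$ can only lower the ratio. Thus $\alpha\lambda_n$ behaves as a density for the stream, with total mass at most one. By Ville's inequality, such a density is unlikely ever to exceed the true one by a large factor.

In practice, $\mu$ can be replaced by the uniform distribution on $M$ candidates, namely the actual assignment and $M-1$ independent draws from the design, as in Monte Carlo randomisation tests~\cite{Dwass57}. The rule then becomes Algorithm~\ref{alg:rise}.

\begin{algorithm}
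\caption{RISE with $M$ candidates}\label{alg:rise}
\begin{algorithmic}
\Require working model $q$, level $\alpha$, integer $M\ge2$
\State $A^{(1)}\gets A$; draw $A^{(2)},\ldots,A^{(M)}$ independently from $\mu$; $R\gets\emptyset$
\For{$n=1,2,\ldots$}
  \State $w_j\gets q_n(A^{(j)})$ for all $j\in\{1,\ldots,M\}\setminus R$
  \While{some $i\notin R$ satisfies $(\alpha M-|R|)\,w_i\ge\sum_{j\notin R}w_j>0$}
    \State $R\gets R\cup\{i\}$
  \EndWhile
  \If{$1\in R$}
    \State reject the null and stop
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Setting the Input Parameters}

The lists do not change if $q_n$ is multiplied by a positive function of $Z^n$. Unnormalised likelihoods therefore suffice, and factors that do not involve the assignment need not be modelled. The rest of the working model can be fitted to pre-experiment data. A poor fit can cost power, but it cannot inflate the false detection rate.

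The number $M$ should be a large multiple of $1/\alpha$. The guarantee in Proposition~\ref{prop:mc} does not depend on the number of subjects or events.

\subsubsection{Formal Statements}

\begin{lemma}[The Thresholds Form a Law for the Stream]\label{lem:law}
Along every stream, $\mu(R_n)\le\alpha$ for all $n$. Moreover, the functions $\nu_n(z^n)=\alpha\lambda_n(z^n)$ satisfy
\begin{equation}\label{eq:sublaw}
\nu_0=1,\qquad\int\nu_n(z^n)\,dz_n\le\nu_{n-1}(z^{n-1}).
\end{equation}
\end{lemma}

With the convention $0/0=0$, the test stops when $q_n(Z^n\mid A)/\nu_n(Z^n)\ge1/\alpha$. It is thus an SPRT in which $\nu$ plays the role of a least favourable null.

\begin{theorem}[False Detection Rate Control]\label{thm:level}
Under $\textup{H}_0$, $\Pr\{\tau<\infty\mid Z\}\le\alpha$ almost surely. This remains true if the $q_n$ are replaced by arbitrary nonnegative scores.
\end{theorem}

\begin{theorem}[One Nat Suffices]\label{thm:nat}
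For every design, every working model, and every true law of $(A,Z)$ under which the stream has densities $p_n$,
\begin{equation}\label{eq:tail}
\Pr\{D(\tau)>\log(1/\alpha)+x\}\le e^{-x}\qquad\text{for all }x\ge0.
\end{equation}
In particular, $\E D(\tau)\le\log(1/\alpha)+1$.
\end{theorem}

The theorem bounds the power at every horizon $N$, since
\[
\Pr\{\tau\le N\}\ge\Pr\Big\{\max_{n\le N}L_n>e^x/\alpha\Big\}-e^{-x}.
\]
It also shows that RISE has power one whenever $\sup_nL_n=\infty$ almost surely. The test does not use $p_n$, so one run satisfies~\eqref{eq:tail} for all true laws at once. For example, take $q=\sum_j\pi_jq^{(j)}$ with weights $\pi_j$ that sum to one. If model $j$ is correct, the expected delay, measured with that model's own likelihood ratio, is at most $\log(1/\alpha)+\log(1/\pi_j)+1$.

We next compare RISE with all other tests. For a correct model, let $K_n=\E[\log(L_n/L_{n-1})\mid\mathcal F_{n-1}]$ be the information in record $n$. Let $\mathcal I(\sigma)=\E\sum_{n\le\sigma}K_n$ be the expected information used by a test $\sigma$. If $K_n$ equals a constant $K$, then $\mathcal I(\sigma)$ is $K$ times the expected sample size.

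\begin{corollary}[Near-Optimality for Each Alternative]\label{cor:info}
Suppose that the model is correct and that $L_n\le e^\eta L_{n-1}$ almost surely for all $n$. Then every level-$\alpha$ test $\sigma$ of power one satisfies
\[
\mathcal I(\tau)\le\log(1/\alpha)+1+\eta\le\mathcal I(\sigma)+1+\eta.
\]
\end{corollary}

The next theorem shows that the constant in Theorem~\ref{thm:nat} belongs to the problem, and not just to our test.

\begin{theorem}[One Nat Is Necessary]\label{thm:minimax}
Let the $A_u$ be independent fair signs, and let $\alpha\le0.31$. Then
\[
\sup_q\ \inf_{\sigma\text{ of level }\alpha}\ \E_qD(\sigma)=\log(1/\alpha)+1.
\]
Here the supremum is over all models, with any record space, and $\E_q$ is the expectation when $q$ is correct. If $\sigma$ only has to satisfy $P\{\sigma<\infty\}\le\alpha$ for the single null $P$ associated with $q$, the value is $\log(1/\alpha)$.
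\end{theorem}

In the models that force the extra nat, a few assignments govern the behaviour of many subjects. Large experiments are usually closer to the following situation. Write $h^2(f,g)=1-\int\sqrt{fg}$ for the squared Hellinger distance.

\smallskip
\noindent\textbf{Assumption 2 (Little Information per Subject)} \textit{The $A_u$ are independent fair signs. For each $n$, the past $Z^{n-1}$ determines a subject $U_n$ and two densities $f_n^{1}$ and $f_n^{-1}$ such that $q_n(a)=q_{n-1}(a)\,f_n^{a_{U_n}}(Z_n)$. For some $\epsilon\in(0,1]$, almost surely,}
\[
\sum_{n:\,U_n=u}h^2(f_n^{1},f_n^{-1})\le\epsilon\qquad\textit{for every subject }u.
\]

The assumption does not limit the number or the order of a subject's visits. All of the information may come from subjects who have been seen before. Effects on the frequency of events can be represented by going through the subjects in each time slot and recording their activity, which may be empty.

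\begin{theorem}[Vanishing Price]\label{thm:small}
If the model is correct and Assumption~2 holds, then
\[
\E\big(D(\tau)-\log(1/\alpha)\big)_+\le C\sqrt{\epsilon\,\log(e/\epsilon)\,\log(e/\alpha)},
\]
where $C$ is an absolute constant.
\end{theorem}

The test is not told $\epsilon$. Under Assumption~2, the right-hand side can also replace the term $1$ in Corollary~\ref{cor:info}, with the same proof. Our last result concerns the implementation.

\begin{proposition}[Finitely Many Candidates]\label{prop:mc}
Algorithm~\ref{alg:rise} carries out \eqref{eq:lambda}--\eqref{eq:list} for the uniform distribution on the $M$ candidates. Its stopping time $\tau_M$ has level $\alpha$ for every $M$ and any nonnegative scores. If the model is correct, then for all $x\ge0$,
\[
\Pr\{D(\tau_M)>\log(1/\alpha)+x\}\le2e^{-x/2}+\frac1{\alpha M},
\]
and the upper limit of the left-hand side as $M\to\infty$ is at most $e^{-x}$.
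\end{proposition}

\section{Illustration: a Real-Valued Metric with Returning Customers}\label{sec:example}

Fix any sequence of visiting customers $U_1,U_2,\ldots$, and assign independent fair signs. As a working model, take
\[
Y_n=\chi_{U_n}+\delta A_{U_n}+e_n,
\]
with independent customer effects $\chi_u\sim\mathcal N(c,v^2)$ and errors $e_n\sim\mathcal N(0,s^2)$. Let $k_{u,n}$ and $T_{u,n}$ be the number and the total value of customer $u$'s events up to time $n$. Then
\[
q_n(a)\ \propto\ \exp\Big\{\delta\sum_ua_uw_{u,n}\Big\},\qquad w_{u,n}=\frac{T_{u,n}-c\,k_{u,n}}{s^2+k_{u,n}v^2}.
\]
An event changes one weight, so updating all candidates takes $O(M)$ operations. For $c=v=0$ and $s=1$, the sum $\sum_uA_uw_{u,n}$ is the cumulative difference monitored by YEAST. Theorem~\ref{thm:level} makes its monitoring valid for arbitrary event values, including refunds.

Wald's threshold is not valid here. The model's likelihood ratio is $\prod_u\{1+A_u\tanh(\delta w_{u,n})\}$. Take $\delta\ne0$ and $k$ customers with $2^k>1/\alpha$. A deterministic stream can move the vector of hyperbolic tangents close to each corner of $[-1,1]^k$ in turn. The likelihood ratio then exceeds $1/\alpha$ at some time, whatever the assignment.

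To check Assumption~2, let $v>0$ and consider a customer with $k$ earlier events. The two predictive laws of their next event are normal. Their means differ by $2\delta s^2/(s^2+kv^2)$, and their common variance is $s^2\{s^2+(k+1)v^2\}/(s^2+kv^2)$. Their squared Hellinger distance is at most the squared difference of the means divided by eight times the variance. Summing over the visits gives at most
\[
\sum_{k\ge0}\frac{\delta^2s^2}{2(s^2+kv^2)\{s^2+(k+1)v^2\}}=\frac{\delta^2}{2v^2}.
\]
Theorem~\ref{thm:small} applies with $\epsilon=\delta^2/(2v^2)$ whenever this is at most one. Suppose that the model is correct, and fix any $\alpha'<\alpha$. As $\delta/v\to0$, RISE stops no later than the oracle SPRT of level $\alpha'$ with probability tending to one, uniformly over all patterns of visits.

\section{Limitations}\label{sec:limitations}

RISE tests the strong null. Like YEAST, it can react to a treatment that changes the stream while leaving the mean of the metric unchanged.

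Our criterion is the one appropriate to open-ended monitoring. We do not claim that RISE maximises power at a fixed horizon, and YEAST may be more powerful at its horizon when its assumptions hold. The oracle in Theorem~\ref{thm:nat} uses the same working model as RISE, so the guarantee is weak when that model is poor.

The constant in Theorem~\ref{thm:small} is not optimised; the proof gives $C=700$. We report no simulations, and performance on real traffic remains to be evaluated.

\section{Conclusion}\label{sec:conclusion}

The strong null of an A/B experiment can be monitored after every event, in finite samples, with no restriction on the metric or on how users return. Compared with knowing the distribution of the event stream, the minimax cost of this generality is one nat. RISE attains this bound, and its cost vanishes when no single user is informative.

\section*{Appendix}
\appendix

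\section{Proofs and Auxiliary Statements}\label{app:proofs}

We use Ville's inequality~\cite{Ville39}: a nonnegative supermartingale with $X_0=1$ satisfies $\Pr\{\sup_nX_n\ge y\}\le1/y$ for all $y>0$. In particular, $\E\log\sup_nX_n\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:law}.]
Fix a stream. In the notation~\eqref{eq:mr}, we first show by induction that
\begin{equation}\label{eq:invariant}
r_n\ge0,\qquad\text{and}\qquad m_n=\lambda_nr_n\ \text{ whenever }\lambda_n<\infty.
\end{equation}
This holds for $n=0$. For $n\ge1$, the function
\[
\varphi(\lambda)=\int_{R_{n-1}^c}\min\{1,q_n/\lambda\}\,d\mu
\]
is continuous and nonincreasing on $(0,\infty)$, and $\lambda_n=\inf\{\lambda>0:\varphi(\lambda)\le r_{n-1}\}$. If $0<\lambda_n<\infty$, then
\[
r_{n-1}=\varphi(\lambda_n)=\mu(R_n\setminus R_{n-1})+m_n/\lambda_n,
\]
so $r_n=m_n/\lambda_n\ge0$. If $\lambda_n=0$, then $\mu(R_n\setminus R_{n-1})=\varphi(0+)\le r_{n-1}$ and $m_n=0$. If $\lambda_n=\infty$, then $R_n=R_{n-1}$. This proves~\eqref{eq:invariant}, using only that the scores are nonnegative.

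Now put $m_n^-=\int_{R_{n-1}^c}q_n\,d\mu$. Since $\varphi(\lambda)\le m_n^-/\lambda$, we have
\begin{equation}\label{eq:step}
\lambda_n\le m_n^-/r_{n-1}\qquad\text{whenever }r_{n-1}>0.
\end{equation}
The set $R_{n-1}$ does not depend on $z_n$. Tonelli's theorem and~\eqref{eq:model} therefore give $\int m_n^-\,dz_n=m_{n-1}$.

To prove~\eqref{eq:sublaw}, we may assume that $\lambda_{n-1}<\infty$. If $r_{n-1}>0$, then \eqref{eq:invariant} and~\eqref{eq:step} give
\[
\int\lambda_n\,dz_n\le m_{n-1}/r_{n-1}=\lambda_{n-1}.
\]
If $r_{n-1}=0$, then $m_{n-1}=0$. For almost every $z_n$ we then have $m_n^-=0$, and hence $\varphi\equiv0$ and $\lambda_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}.]
The sets $R_n$ increase and are determined by $Z$. Under $\textup{H}_0$,
\[
\Pr\{\tau<\infty\mid Z\}=\lim_n\mu(R_n)\le\alpha
\]
by~\eqref{eq:invariant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nat}.]
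Let $\Lambda_n=\nu_n(Z^n)/p_n(Z^n)$, so that $\Lambda_0=1$. The density $p_n$ vanishes almost everywhere on $\{p_{n-1}=0\}$. For $B\in\mathcal H_{n-1}$, Lemma~\ref{lem:law} therefore gives
\[
\E[\one_B\Lambda_n]=\int_{B\cap\{p_n>0\}}\nu_n\,dz^n\le\int_{B\cap\{p_{n-1}>0\}}\nu_{n-1}\,dz^{n-1}=\E[\one_B\Lambda_{n-1}].
\]
Thus $\Lambda$ is a nonnegative $(\mathcal H_n)$-supermartingale under the true law. For $0\le n<\tau$ we have $q_n(A)\le\lambda_n$, that is, $L_n\le\Lambda_n/\alpha$. Hence
\begin{equation}\label{eq:excess}
D(\tau)\le\log(1/\alpha)+\log\sup_{n<\tau}\Lambda_n,
\end{equation}
and both claims follow from Ville's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}.]
The increments $X_n=\log(L_n/L_{n-1})$ satisfy $X_n\le\eta$ and $\E[e^{-X_n}\mid\mathcal F_{n-1}]\le1$. They are therefore integrable, and $K_n\ge0$ by Jensen's inequality. For any test $\sigma$,
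\[
\E\log L_{\sigma\wedge N}=\E\sum_{n\le\sigma\wedge N}K_n\ \uparrow\ \mathcal I(\sigma)\qquad\text{as }N\to\infty.
\]
Since $\log L_{\tau\wedge N}\le D(\tau)+\eta$, the first inequality follows from Theorem~\ref{thm:nat}.

The second is Wald's bound. The quantity $\E\log L_{\sigma\wedge N}$ is the relative entropy of the true law with respect to $P$ on $\mathcal F_{\sigma\wedge N}$. Put $\beta_N=\Pr\{\sigma\le N\}$. Since $P\{\sigma\le N\}\le\alpha$, the data-processing inequality bounds this relative entropy below by
\[
\beta_N\log(\beta_N/\alpha)+(1-\beta_N)\log(1-\beta_N).
\]
As $\beta_N\to1$, this tends to $\log(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}.]
The upper bounds follow from Theorem~\ref{thm:nat} and from the oracle SPRT. For the lower bounds, put $c=1/\alpha$. The condition $\alpha\le0.31$ ensures that $c\ge2+\log c$. Fix an integer $d\ge1$, and set $\rho=2^{-d}$ and $\eta=-\log(1-\rho)\ge\rho$. Choose an integer $k$ with $\eta k\ge1+\log c$.

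\emph{The model.} Divide the subjects into blocks of size $d$, and let $G_n\in\{\pm1\}^d$ be the assignments of block $n$. The stream runs in rounds of $k+2$ records.
\begin{itemize}
\item The first record of a round is a \emph{gate}. If it occurs at time $n$, then $Z_n$ is uniform on $\{\pm1\}^d$ given $\mathcal F_{n-1}$. The round is \emph{live} if $Z_n=G_n$.
\item The next $k$ records are \emph{probes}. Given $\mathcal F_{n-1}$, a probe at time $n$ is uniform on $\{\pm1\}^d\setminus\{G_n\}$ if the round is live, and uniform on $\{\pm1\}^d$ otherwise.
\item The last record is a \emph{flag}, equal to $1$ if the round is live and to $0$ otherwise.
\end{itemize}
After the first flag equal to $1$, every record is a live probe.

Each gate and probe uses a fresh block. Given the earlier stream, it is therefore uniform on $\{\pm1\}^d$ and independent of whether its round is live. Consequently, given the earlier stream, a flag equals $1$ with probability $\rho$. It follows that $L_n/L_{n-1}$ equals $e^\eta$ at a live probe and at a flag $0$, equals $1/\rho$ at a flag $1$, and equals $1$ otherwise.

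Let $\sigma$ have level $\alpha$. Let $J$ be the first live round, which is finite almost surely, and let $t_J$ be the time of its gate. Put $B=\{\sigma<t_J\}$ and $\beta=\Pr(B)$. On $B^c$, put $I=\sigma-t_J\in\{0,1,\ldots,\infty\}$. Let $J'$ be the round containing $\sigma$ on $B$, and let $J'=J$ on $B^c$. Counting the factors $e^\eta$ that occur before $\sigma$ gives
\begin{equation}\label{eq:lb-delay}
D(\sigma)\ge\eta(J'-1)+\one_{B^c}\,\eta\,\big(\min\{I,k+1\}-1\big).
\end{equation}
The event $\{J'\ge j\}$ is determined before the gate of round $j$. Given this event, that round is live with probability $\rho$. Hence $1-\beta=\rho\sum_j\Pr\{J'\ge j\}=\rho\E J'$, and so
\begin{equation}\label{eq:lb-rounds}
\eta\E(J'-1)\ge1-\beta-\eta.
\end{equation}

\emph{A null stream.} Consider the null under which all gates and probes are independent and uniform on $\{\pm1\}^d$, and all flags equal $0$. Condition on $A$ and on any auxiliary randomness. Take a sequence of records that is possible under the model and ends at $\sigma$. If it lies in $B$, it has the same probability under this null as under the model. If it lies in $B^c$ and has $I\le k$, its probability under the null is $e^{-\eta I}$ times its probability under the model. The level constraint therefore gives
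\begin{equation}\label{eq:lb-level}
\alpha\ge\beta+\E\big[e^{-\eta I};\,B^c,\ I\le k\big].
\end{equation}

\emph{Combining the bounds.} For every real $y$, we have $y+ce^{-y}\ge1+\log c$. Together with the choice of $k$, this shows that on $B^c$,
\[
\eta\big(\min\{I,k+1\}-1\big)+c\,e^{-\eta I}\one\{I\le k\}\ge1+\log c-\eta.
\]
Add $c$ times~\eqref{eq:lb-level} to the expectation of~\eqref{eq:lb-delay}, and use~\eqref{eq:lb-rounds}. This yields
\[
\E D(\sigma)+1\ge(1-\beta)(2+\log c)+\beta c-2\eta\ge2+\log c-2\eta.
\]
Letting $d\to\infty$ sends $\eta$ to zero and proves the first claim.

For the second claim, use the model in which every record is a live probe, so that $L_n=e^{\eta n}$ almost surely. If $P\{\sigma<\infty\}\le\alpha$, then $\E e^{-\eta\sigma}\le\alpha$. Jensen's inequality gives $\E D(\sigma)=\eta\E(\sigma-1)\ge\log(1/\alpha)-\eta$. Again let $d\to\infty$.
\end{proof}

The proof of Theorem~\ref{thm:small} uses the following estimate, of a kind familiar from the theory of Hellinger processes~\cite{JS03}.

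\begin{lemma}\label{lem:hell}
Let $\xi_n>0$ be adapted to a filtration $(\mathcal G_n)$, with $\E[\xi_n^{-1}\mid\mathcal G_{n-1}]\le1$. Put $\Xi_n=\prod_{j\le n}\xi_j$ and $\gamma_n=1-\E[\xi_n^{-1/2}\mid\mathcal G_{n-1}]\ge0$. Then, for $0<y\le1$,
\[
\Pr\big\{|\Xi_n^{-1/2}-1|\ge y\text{ for some }n\big\}\le\frac4{y^2}\,\E\sum_n\gamma_n.
\]
\end{lemma}

\begin{proof}
For $W_n=\Xi_n^{-1/2}$, expanding the square gives
\[
\E[(W_n-1)^2\mid\mathcal G_{n-1}]\le(W_{n-1}-1)^2+2W_{n-1}\gamma_n.
\]
Let $T$ be the first $n$ with $|W_n-1|\ge y$. For $n\le T$ we have $W_{n-1}\le2$. Hence
\[
y^2\Pr\{T\le N\}\le\E(W_{T\wedge N}-1)^2\le4\E\sum_n\gamma_n.
\]
Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}.]
The idea is that $\Lambda_n$ can rise only to the extent that the absence of an alarm helps to predict the next record. We show that, with high probability, the absence of an alarm says little about the assignments of all but a few subjects.

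Put $\ell=\log(e/\alpha)\ge1$ and $\iota_n=h^2(f_n^1,f_n^{-1})$. Write $f_n^{\pm1}=g_n(1\pm\psi_n)$, where $g_n$ is a density and $|\psi_n|\le1$. For $|t|\le1$, let $f_n^t=g_n(1+t\psi_n)$. We need two elementary bounds:
\begin{equation}\label{eq:hell}
h^2(f_n^s,f_n^t)\le b^2\iota_n\quad\text{if }|s|,|t|\le b\le1,\qquad\qquad
h^2(f_n^{\pm1},f_n^t)\ge\iota_n/64\quad\text{if }|t|\le\tfrac12.
\end{equation}
For the first, $f_n^t$ is pointwise monotone in $t$, so the distance is at most
\[
h^2(f_n^b,f_n^{-b})=\int g_n\Big(1-\sqrt{1-b^2\psi_n^2}\Big).
\]
This is at most $b^2\iota_n$, because $y\mapsto1-\sqrt{1-y}$ is convex and vanishes at zero. For the second, note that $(\sqrt{1\pm\psi_n}-\sqrt{1+t\psi_n})^2\ge\psi_n^2/32$ and $\int g_n\psi_n^2\ge\iota_n$.

Define the posterior means of $A_u$, without and with the knowledge that there has been no alarm:
\[
\theta_{u,n}=\E[A_u\mid\mathcal H_n],\qquad
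\bar\theta_{u,n}=\frac1{m_n}\int_{R_n^c}a_u\,q_n(a)\,\mu(da).
\]
Set $\bar\theta_{u,n}=0$ if $m_n=0$. Both quantities are $\mathcal H_n$-measurable. Both vanish unless $u\in\{U_1,\ldots,U_n\}$, because $q_n$ and $R_n$ depend only on those coordinates. Abbreviate
\[
t_n=\theta_{U_n,n-1},\qquad\bar t_n=\bar\theta_{U_n,n-1},\qquad b_n=\max\{|t_n|,|\bar t_n|\}.
\]
By Bayes' formula, the posterior is a product measure, and
\begin{equation}\label{eq:bayes}
\frac{p_n(Z^n)}{p_{n-1}(Z^{n-1})}=f_n^{t_n}(Z_n),\qquad
1+A_u\theta_{u,n}=\prod_{j\le n:\,U_j=u}\frac{f_j^{A_u}(Z_j)}{f_j^{t_j}(Z_j)}.
\end{equation}

\emph{Step 1: reduction to a Hellinger sum.} We have $\Pr\{\tau\ge n\mid\mathcal H_{n-1}\}=m_{n-1}/p_{n-1}$. On $\{\tau\ge n\}$, therefore, $m_{n-1}>0$ almost surely. Also $\lambda_{n-1}<\infty$ almost surely, because $\Lambda_{n-1}$ is integrable. On this event, \eqref{eq:invariant} and~\eqref{eq:step} give
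\[
\frac{\lambda_n}{\lambda_{n-1}}\le\frac{m_n^-}{m_{n-1}}=f_n^{\bar t_n}(Z_n).
\]
Let $\xi_n=f_n^{\bar t_n}(Z_n)/f_n^{t_n}(Z_n)$ if $n\le\tau$, and $\xi_n=1$ otherwise. By~\eqref{eq:bayes}, $\Lambda_n\le\Xi_n=\prod_{j\le n}\xi_j$ for $n\le\tau$.

Let $\mathcal G_n$ be generated by $\mathcal H_n$ and the events $\{\tau=j\}$, $j\le n$. On $\{\tau\ge n\}$, the conditional density of $Z_n$ given $\mathcal G_{n-1}$ is $f_n^{\bar t_n}$. Lemma~\ref{lem:hell} thus applies with
\[
\gamma_n=\one\{n\le\tau\}\,h^2(f_n^{\bar t_n},f_n^{t_n})\le\one\{n\le\tau\}\,b_n^2\iota_n.
\]
Put $S=\E\sum_{n\le\tau}b_n^2\iota_n$. By \eqref{eq:tail}, \eqref{eq:excess}, and the lemma, for $x>0$,
\[
\Pr\{D(\tau)>\log(1/\alpha)+x\}\le\min\Big\{e^{-x},\ \frac{4S}{(1-e^{-x/2})^2}\Big\}.
\]
We have $1-e^{-x/2}\ge\min\{x,1\}/3$. The right-hand side is thus at most $\min\{1,36S/x^2\}$ for $x\le1$, and at most $6\sqrt S\,e^{-x/2}$ for $x\ge1$. Integration gives
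\begin{equation}\label{eq:reduction}
\E\big(D(\tau)-\log(1/\alpha)\big)_+\le20\sqrt S.
\end{equation}

\emph{Step 2: the total information before the alarm.} Let $\kappa_n=h^2(f_n^{A_{U_n}},f_n^{t_n})\in[0,1]$. Then $\E[(L_n/L_{n-1})^{-1/2}\mid\mathcal F_{n-1}]=1-\kappa_n$. Hence $X_n=L_n^{-1/2}\exp\{\sum_{j\le n}\kappa_j\}$ is a nonnegative $(\mathcal F_n)$-supermartingale, and
\[
\sum_{n<\tau}\kappa_n\le D(\tau)/2+\log\sup_nX_n.
\]
Theorem~\ref{thm:nat} and Ville's inequality, with the bound $1$ for the last term of the sum, give
\begin{equation}\label{eq:total}
\E\sum_{n\le\tau}\kappa_n\le\ell/2+2\le3\ell.
\end{equation}

\emph{Step 3: few subjects have a large $\theta$.} Fix $b\in(0,1)$ and a subject $u$. Apply Lemma~\ref{lem:hell} in the filtration $(\mathcal F_n)$ to the product $1+A_u\theta_{u,n\wedge\tau}$ from~\eqref{eq:bayes}. Here $\gamma_n=\kappa_n\one\{n\le\tau,\,U_n=u\}$. If $|\theta_{u,n}|>b$, then $|(1+A_u\theta_{u,n})^{-1/2}-1|\ge b/4$. Summing over $u$ and using~\eqref{eq:total}, we obtain
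\begin{equation}\label{eq:count1}
\sum_u\Pr\{|\theta_{u,n}|>b\text{ for some }n<\tau\}\le192\,\ell/b^2.
\end{equation}

\emph{Step 4: few subjects have a large $\bar\theta$.} Let $\zeta_u=\inf\{n:|\bar\theta_{u,n}|>b\}$. When $\zeta_u<\infty$, let $s_u$ be the sign of $\bar\theta_{u,\zeta_u}$. Both are functions of the stream. Define
\[
\Gamma_n=\sum_{u:\,\zeta_u\le n}\big(b\,s_uA_u-b^2/2\big),
\]
a sum of at most $n$ terms. Under $P$, and given $Z$, the variables $s_uA_u$ are independent fair signs. Order the subjects by $\zeta_u$ and use $\cosh b\le e^{b^2/2}$. Ville's inequality then gives $P\{T<\infty\}\le e^{-x}$, where $T=\inf\{n:\Gamma_n>x\}$ and $x>0$.

The true law has density $L_n$ with respect to $P$ on $\mathcal F_n$. By Theorem~\ref{thm:nat}, for every $y>0$,
\[
\Pr\{T<\tau\}\le\Pr\{D(\tau)>\log y\}+\Pr\{T<\infty,\ L_T\le y\}\le\frac1{\alpha y}+ye^{-x}.
\]
Choose $y=e^{x/2}/\sqrt\alpha$ and integrate over $x$. This gives
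\[
\E\sup_{n<\tau}\Gamma_n\le\int_0^\infty\min\big\{1,\,2e^{-x/2}/\sqrt\alpha\big\}\,dx=\log(4/\alpha)+2\le4\ell.
\]
On the other hand, by the definition of $\bar\theta$,
\[
\E[s_uA_u;\ \zeta_u=j<\tau]=\E\big[|\bar\theta_{u,j}|;\ \zeta_u=j<\tau\big]\ge b\Pr\{\zeta_u=j<\tau\}.
\]
Hence $\E\Gamma_{N\wedge(\tau-1)}\ge\frac{b^2}2\sum_u\Pr\{\zeta_u\le N,\ \zeta_u<\tau\}$. Letting $N\to\infty$ yields
\begin{equation}\label{eq:count2}
\sum_u\Pr\{|\bar\theta_{u,n}|>b\text{ for some }n<\tau\}\le8\,\ell/b^2.
\end{equation}

\emph{Step 5: conclusion.} Let $F(b)=\E\sum_{n\le\tau}\iota_n\one\{b_n>b\}$. A subject contributes to this sum only on one of the events in \eqref{eq:count1}--\eqref{eq:count2}, and then contributes at most $\epsilon$. Thus $F(b)\le200\,\epsilon\ell/b^2$. By \eqref{eq:hell} and~\eqref{eq:total}, we also have
\[
F(b)\le\E\sum_{n\le\tau}\iota_n\le64\cdot3\ell+F(1/2)\le1000\,\ell.
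\]
Therefore
\[
S=\int_0^12b\,F(b)\,db\le1000\,\ell\int_0^12b\min\{1,\epsilon/b^2\}\,db=1000\,\ell\,\epsilon\log(e/\epsilon).
\]
Substituting this into~\eqref{eq:reduction} proves the theorem with $C=700$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}.]
Consider one run of the inner loop. Write $s=\alpha M-|R|$ and $\Sigma=\sum_{j\notin R}w_j$, and let $s_0$ be the initial value of $s$. In this setting, $\lambda_n$ is the infimum of those $\lambda>0$ for which $\sum_j\min\{1,w_j/\lambda\}\le s_0$, the sum being over the initially unlisted indices. An insertion requires $s\ge1$, so $s$ stays nonnegative. There are three cases.
\begin{itemize}
\item The loop ends with $\Sigma=0$. It has then inserted all indices of positive weight, and there are at most $s_0$ of them. This agrees with $\lambda_n=0$.
\item We have $s_0=0$ and $\Sigma>0$. Nothing is inserted, and $\lambda_n=\infty$.
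\item We have $s_0>0$, and the loop ends with $\Sigma>0$. Then $s>1$ before each insertion, and no insertion increases $\Sigma/s$. Let $\lambda$ be the final value of this ratio. The inserted weights are at least $\lambda$, and the others are below $\lambda$. The sum $\sum_j\min\{1,w_j/\lambda\}$ therefore equals $s_0$, and it exceeds $s_0$ if $\lambda$ is lowered. Thus $\lambda=\lambda_n$.
\end{itemize}
This proves the first claim. In particular, the lists do not depend on the order of insertion and treat the candidates symmetrically. Under $\textup{H}_0$, the candidates are exchangeable given $Z$, and at most $\alpha M$ of them are ever listed. Hence $\tau_M$ has level $\alpha$.

Now suppose that the model is correct. Shuffle the candidates uniformly and condition on the shuffled sequence. The position of $A$ is then uniform, and the stream has densities $\hat p_n=M^{-1}\sum_jq_n(\cdot\mid A^{(j)})$. Put $\hat L_n=q_n(A)/\hat p_n(Z^n)$. Theorem~\ref{thm:nat}, applied conditionally, gives
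\[
\Pr\Big\{\sup_{n<\tau_M}\hat L_n>y\Big\}\le\frac1{\alpha y},\qquad y>0.
\]
Let $T=\inf\{n:L_n>e^x/\alpha\}$, so that the event to be bounded is $\{T<\tau_M\}$. On $\{T<\infty\}$, put
\[
V=\frac1M\sum_{j=2}^M\frac{q_T(A^{(j)})}{p_T(Z^T)},\qquad\text{so that}\qquad\frac1{\hat L_T}=\frac1M+\frac V{L_T}.
\]
For any $v>0$, taking $1/y=1/M+v\alpha e^{-x}$ yields
\[
\Pr\{T<\tau_M\}\le\frac1{\alpha M}+ve^{-x}+\Pr\{T<\infty,\ V>v\}.
\]
Given $(A,Z)$, the $M-1$ ratios in $V$ are independent and identically distributed with mean one. Markov's inequality with $v=e^{x/2}$ gives the bound for finite $M$. For $v>1$, the last probability tends to zero as $M\to\infty$, by the law of large numbers and dominated convergence. Letting $v\downarrow1$ gives the upper limit $e^{-x}$.
\end{proof}

\end{document}
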